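\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sort}{\textsc{Sort}}

\title{Near-Square-Root Regret for Undiscounted\\ Reinforcement Learning without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that noise can replace continuity in undiscounted reinforcement learning on a continuous state space. We assume only that the transition densities are bounded and that the policies of a given class $\Pi$ mix. Rewards and transitions may depend on the state in any measurable way, and $\Pi$ need not contain an optimal policy. A learner without resets can then achieve regret
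$\sqrt{T\log|\Pi|}\,\exp(O(\log T/\log\log T))$
against the best policy in $\Pi$. For a class of finite Natarajan dimension this gives $T^{1/2+o(1)}$, whatever the dimension of the state space, the density bound and the mixing time. A lower bound shows that the subpolynomial factor is necessary. In place of state aggregation, the proof uses identities for the Fredholm determinant of the transition kernel.
\end{abstract}

\section{Introduction}

A learner in a continuous state space typically never visits a state twice, so it has to generalize. The usual way to make this possible is to assume that nearby states behave alike. Ortner and Ryabko~\cite{or} obtained the first general regret bounds for the undiscounted problem in this way. For $\alpha$-H\"older rewards and transitions on $[0,1]^d$ their bound is $\tilde O(T^{(2d+\alpha)/(2d+2\alpha)})$. They closed by asking what happens when H\"older continuity is replaced by membership in a general set of functions, and how the size of that set should be measured.

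Later work exploited smoother transitions~\cite{lor}, gave efficient algorithms~\cite{qian}, and adapted the discretization of the states~\cite{zorl} or of the policies~\cite{pz}. Recent episodic results include \cite{maran,husl}. In these bounds the exponent of $T$ deteriorates as the relevant dimension grows. General function approximation can give $\sqrt T$ regret~\cite{loop,cover}, but it requires a small class that contains the true model, or one that contains the relevant value functions and their Bellman backups.

One can instead leave the environment unmodelled and compete with a class $\Pi$ of policies. In contextual bandits this costs $O(\sqrt{T\log|\Pi|})$ for a fixed number of actions~\cite{exp4}. The known guarantees for Markov decision processes (MDPs) are much weaker. Treating policies as arms gives regret polynomial in $|\Pi|$~\cite{advice}. Importance sampling~\cite{kmn} depends only on $\log|\Pi|$, but its variance is exponential in the horizon. In the undiscounted problem this leads to rates whose exponent depends on the mixing time, cf.~\cite{huwager}. Exponential lower bounds persist under good coverage of the state space~\cite{jia,kls}. The closest positive result is due to Sekhari et al.~\cite{sekhari}. In episodic MDPs of low rank they use the Cayley--Hamilton theorem to predict long-run rewards from short stretches of random actions. They obtain a sample complexity bound that is exponential in the rank.
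\medskip

Here we prove that the contextual bandit rate holds, up to a factor $T^{o(1)}$, in every MDP with bounded transition densities in which the policies of $\Pi$ mix. No continuity, finite rank, realizability or lower bound on the densities is needed. We also determine the extra factor: for classes of polynomial size, the worst-case regret is
\[
 \sqrt T\,\exp\big(\Theta(\log T/\log\log T)\big).
\]
To our knowledge, no regret bound logarithmic in $|\Pi|$, with an exponent below one that is independent of the problem parameters, has been published for this setting. Under our assumptions the result answers the question of~\cite{or}: it suffices to measure a set of environments by the metric entropy of its optimal policies. Rust~\cite{rust} showed that bounded Lipschitz densities remove the curse of dimensionality from planning, and our result is a counterpart for learning. It is statistical, and we do not give a computationally efficient algorithm.

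There are two difficulties. The first is that the transition operator has infinite rank. We replace the characteristic polynomial used in~\cite{sekhari} by the Fredholm determinant, whose coefficients decay faster than exponentially. The second is specific to regret. Exploration by random actions leads to regret of order $T^{2/3}$, and even alternating between two equally good policies can lose a constant amount per step. So almost all data must come from long runs of about $\sqrt T$ policies, each with its own unknown state distribution. Importance sampling does not correct for these distributions. We use instead a determinant identity that holds for each tuple of states separately and for every initial distribution. We combine it with the decoupling argument of Russo and Van Roy~\cite{rvr}, and pass from Bayesian to worst-case bounds by minimax duality as in~\cite{bdkp}.

\section{Preliminaries}\label{sec:prel}

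Let $M$ be an MDP with state space $\mathcal S=[0,1]^d$ and a set $\mathcal A$ of $A$ actions. Choosing action $a$ in state $s$ produces a reward in $[0,1]$ and a next state, whose joint law depends measurably on $(s,a)$. The law of the next state is $p(\cdot|s,a)$. A \emph{policy} $f$ is given by measurable probabilities $f(a|s)$ and may be deterministic. The learner knows a finite class $\Pi$ of policies. Infinite classes are treated in Remark~\ref{rem:inf}.

\begin{assumption}\label{ass:dens}
For all $s$ and $a$, the law $p(\cdot|s,a)$ has a Lebesgue density that is at most $C$.
\end{assumption}

\begin{assumption}\label{ass:mix}
Every $f\in\Pi$ has an invariant distribution $\mu_f$. From any initial state, the law of the state after $\tau$ steps of $f$ is within total variation distance $1/4$ of $\mu_f$.
\end{assumption}

We call $M$ \emph{admissible} if it satisfies both assumptions. Assumption~\ref{ass:dens} holds, for example, when the next state is an arbitrary measurable function of $(s,a)$ plus noise with bounded density. Our assumptions and those of~\cite{or} are incomparable. We drop both H\"older conditions, but we bound the densities and ask all policies in $\Pi$ to mix.

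By the standard submultiplicativity of mixing,
\begin{equation}\label{eq:mix}
 \text{after $t$ steps of $f\in\Pi$, the law of the state is within $2^{-\lfloor t/\tau\rfloor}$ of $\mu_f$.}
\end{equation}
Thus $f$ has an average reward $\rho_f$ that is independent of the initial state, and $t$ steps of $f$ earn at least $t\rho_f-2\tau$ in expectation. Let $\pi^*$ be a best policy in $\Pi$ and let $\rho^*=\rho_{\pi^*}$. The learner follows a single trajectory from an arbitrary initial state. Its \emph{regret} is $T\rho^*-\E\sum_{t=1}^T r_t$, where $r_t$ is the reward at step $t$.

The learner can replace each reward by a coin flip with that mean, so we take rewards to lie in $\{0,1\}$. We record a step as a \emph{triple} $z=(r,s,a)$, where $r$ is the reward received on entering $s$ and $a$ is the action chosen in $s$. The set $\sZ=\{0,1\}\times\mathcal S\times\mathcal A$ carries the product $dz$ of the counting and Lebesgue measures, which has total mass $2A$.

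Throughout, $\ell=\lceil\log_2T\rceil$, and $n$ is the least integer with $n^n\ge T^4$. Hence $n=O(\log T/\log\log T)$. The letter $K$ denotes a quantity bounded by $e^{cn}$, where $c$ depends only on $A$, $C$ and $\tau$. Its value may change from line to line. Powers of $\log T$ are of this form. In the proofs we assume that $T$ exceeds a threshold that depends only on $A$, $C$ and $\tau$.

\section{Algorithm}\label{sec:alg}

The algorithm repeatedly compares the policies of a set $G\subseteq\Pi$ with a threshold. Its data are \emph{windows} of $2n$ consecutive triples. Put $b=5\tau\ell+1$ and fix any $\pi_0\in\Pi$.
\begin{itemize}
\item To obtain a \emph{window of a policy $g$}, follow $g$ for $b$ steps and then record $2n$ further steps of $g$.
\item To obtain a \emph{random window}, follow $\pi_0$ for $b$ steps and then record $2n$ steps with uniformly random actions.
\end{itemize}

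An \emph{experiment} on $G$ with accuracy $\eps$ and size $N$ runs as follows. Draw a \emph{pool} $g_1,\dots,g_m$ independently and uniformly from $G$, where $m=\lceil1/\eps\rceil$. Draw indices $i_1,\dots,i_N$ independently and uniformly from $\{0,\dots,m\}$. For each $k$ collect a window $\omega_k$, namely a window of $g_{i_k}$ if $i_k\ge1$ and a random window if $i_k=0$. Windows with the same index are collected consecutively, so each pool member is followed in one uninterrupted run.

The data consist of the pool and the pairs $(i_k,\omega_k)$. We call the data \emph{ideal} if, given the pool and the indices, the windows are independent and each is preceded by a stationary run of the policy concerned. By \eqref{eq:mix}, actual and ideal data differ in total variation by at most $T^{-5}$ per window.

\begin{proposition}\label{prop:test}
Let $G\subseteq\Pi$ be nonempty, $\rho\in\mathbb R$ and $\eps\in[1/T,1]$. There are a size $N\in[\eps^{-2},K\eps^{-2}]$ and a randomized rule that turns the data into a vote ``low'', ``high'' or ``abstain'' for each $f\in G$, with the following properties.
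\begin{enumerate}
\item[(i)] The rule abstains on at most $|G|/(8\ell)$ policies.
\item[(ii)] Let $M$ be admissible, $f\in G$, and the data ideal. If $\rho_f\ge\rho+\eps$, the vote on $f$ is ``low'' with probability at most $1/8$. If $\rho_f\le\rho-\eps$, it is ``high'' with probability at most $1/8$.
\end{enumerate}
\end{proposition}

This is the main technical result. The size of the experiment does not grow with $|G|$, although the rule votes on most of $G$ and only $m$ members of $G$ are in the pool.

The procedure $\Sort(G,\rho,\eps)$ performs $J=128\ell$ such experiments and applies the rule to each. It returns the set $G^-$ of policies with more than $J/4$ votes ``low'', and the set $G^+$ of the remaining policies with more than $J/4$ votes ``high''.

Algorithm~\ref{alg} uses \Sort\ to shrink an interval $[u,u+W]$ that contains $\rho^*$. Each phase looks for a policy that comes close to the midpoint of the interval. A policy enters a long experiment only after it has passed the shorter ones, which keeps the long experiments cheap. The algorithm stops when $T$ steps have been taken.

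\begin{algorithm}[tb]
\caption{Bisection with pooled experiments}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} policy class $\Pi$, horizon $T$, bounds $C$ and $\tau$.
\STATE Set $u:=0$ and $W:=1$.
\FOR{phases $1,2,\dots$}
 \STATE Set $\Pi':=\Pi$.
 \REPEAT
  \STATE {\bfseries Start a round:} set $G:=\Pi'$, $S:=|\Pi'|$ and $\eps:=1$.
  \WHILE{$|G|\ge S/4$ and $\eps>W/12$}
   \STATE Set $\eps:=\eps/2$ and $(G^-,G^+):=\Sort(G,\;u+W/2-2\eps,\;\eps)$.
   \STATE Set $\Pi':=\Pi'\setminus G^-$ and $G:=G^+$.
  \ENDWHILE
  \STATE The round \emph{succeeds} if $|G|\ge S/4$.
 \UNTIL{the round succeeds or $\Pi'=\emptyset$}
 \STATE If the last round succeeded, set $u:=u+W/4$. In either case, set $W:=3W/4$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds}

\begin{theorem}\label{thm}
There is a constant $c$, depending only on $A$, $C$ and $\tau$, with the following property. For every finite class $\Pi$, every admissible MDP and every $T\ge16$, the regret of Algorithm~\ref{alg} is at most
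\[
 \sqrt{T\log(2|\Pi|)}\;\exp\Big(\frac{c\log T}{\log\log T}\Big).
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The dimension $d$ does not appear in the bound, although in a particular model $C$ may depend on it.

\begin{remark}[\textbf{infinite classes}]\label{rem:inf}
Define the distance of two policies by $\delta(f,g)=\frac12\int\sum_a|f(a|s)-g(a|s)|\,ds$. Under Assumption~\ref{ass:mix} the bias $\lambda_f$ of $f$ has span at most $2\tau$. With $r(s,a)$ the mean reward, the Poisson equation for $f$ gives
\[
 \rho_g-\rho_f=\int\mu_g(ds)\sum_a\big(g(a|s)-f(a|s)\big)\Big(r(s,a)+\int\lambda_f(s')\,p(ds'|s,a)\Big).
\]
Since $\mu_g$ has density at most $C$, it follows that $|\rho_g-\rho_f|\le3\tau C\,\delta(f,g)$. Running the algorithm on an $\eta$-net of $\Pi$ of size $\mathcal N(\eta)$ therefore gives regret at most
\[
 T^{1/2+o(1)}\sqrt{\log(2\mathcal N(\eta))}+3\tau C\eta T .
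\]
For classes of finite VC or Natarajan dimension, $\mathcal N(\eta)$ is polynomial in $1/\eta$. The same holds for classes with a Lipschitz parametrization over a bounded finite-dimensional set. Taking $\eta=1/T$ gives regret $T^{1/2+o(1)}$. If $\Pi$ contains an optimal policy for each member of a set of admissible MDPs, this bounds the regret in the sense of~\cite{or}, however large that set is.
\end{remark}

\begin{remark}[\textbf{H\"older case}]
Suppose that the optimality equation has a bounded solution whose action values are $\alpha$-H\"older in the state. Let $\Pi$ consist of the deterministic policies that are constant on the cubes of side $1/j$, and suppose that $M$ is admissible for these classes. Then $\log|\Pi|=j^d\log A$, and the policy that is greedy at the centres of the cubes loses $O(j^{-\alpha})$ per step. Choosing $j=\lceil T^{1/(d+2\alpha)}\rceil$ gives regret $T^{(d+\alpha)/(d+2\alpha)+o(1)}$ against the optimal policy. This is the optimal exponent for H\"older contextual bandits~\cite{rz}.
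\end{remark}

\begin{remark}[\textbf{partial observability}]
Theorem~\ref{thm} remains true if the learner and the policies in $\Pi$ see only some coordinates of the state. In Lemma~\ref{lem:det} below, every term is a product of functions of disjoint sets of triples. The lemma therefore survives integrating each of these functions over the unseen coordinates. The rest of the proof applies unchanged to the integrated functions.
\end{remark}

\begin{remark}[\textbf{unknown parameters}]
Restarting with doubled horizons removes the need to know $T$. If $C$ and $\tau$ are unknown, let the inputs for them tend to infinity so slowly that $c=o(\log\log T)$. The regret is then still $T^{1/2+o(1)}\sqrt{\log(2|\Pi|)}$ on every admissible MDP.
\end{remark}

The factor $\sqrt{T\log|\Pi|}$ is needed already for $\log_2|\Pi|$ independent two-armed bandits that are visited at random. The next theorem shows that the other factor in Theorem~\ref{thm} cannot be replaced by a power of $\log T$. It uses a hidden combination lock, a device that also underlies the lower bounds of \cite{sekhari,huwager}.

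\begin{theorem}\label{thm:lower}
Let $d=1$ and $A=C=\tau=2$. There is $c'>0$ such that for all large $T$ there is a class $\Pi$ of at most $T$ deterministic policies with the following property. Every algorithm has regret at least $\sqrt T\exp(c'\log T/\log\log T)$ on some admissible MDP.
\end{theorem}

\begin{proof}
Put $k=\lfloor\log T/(4\log\log T)\rfloor$, $\gamma=1/k$ and $\eta=(3/4)^{k/2}$. Define $\sigma$ by $\sigma\gamma^k=1/(16\sqrt{T\eta})$. For large $T$ we have $\gamma\le1/2$, $\eta\le1/8$ and $\sigma\le1/(8k)$.

By cutting the state space into $k$ equal intervals, write a state as a pair $(x,x')\in\{1,\dots,k\}\times[0,1]$. Let $\Pi$ consist of the $2^k$ deterministic policies that depend only on $x$. Cut the range of $x'$ into $m'$ equal cells and give each cell a label in $\{0,\dots,k\}$. The labelling is uniformly random, subject to label $0$ having measure $1/2$ and each other label having measure $1/(2k)$.

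For $\pi\in\Pi$ define $M_\pi$ as follows. If the current label is $j<k$ and the action is $\pi(x)$, the next label is $j+1$ with probability $\gamma$. In all other cases it is $0$. The next state is uniform among the states with that label. The reward is Bernoulli, with mean $1/2+\sigma$ at label $k$ and mean $1/2$ elsewhere. The initial state is uniform with label $0$. The densities are at most $\max\{2,2k\gamma\}=2$. All transitions share a component of mass $1-\gamma$, so Assumption~\ref{ass:mix} holds with $\tau=2$. Under $\pi$, label $0$ has stationary probability at least $1/2$, so $\rho_\pi\ge1/2+\sigma\gamma^k/2$.

Reveal the labelling as the process runs. Except with probability $O(kT^2/m')$ no cell is visited twice, and each new cell is uniform among the unvisited ones, whatever its label. Letting $m'\to\infty$, we may assume that the learner sees only the values $x$ and the rewards.

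Let $\beta_t(j)$ be the probability in $M_\pi$ that the label at step $t$ is $j$, given the learner's history before the reward $r_t$. Observing $r_t$ multiplies this probability, for $j<k$, by at most $(1-2\sigma)^{-1}$. Let $I_t^\pi$ indicate that $t>k$ and that the previous $k$ actions agreed with $\pi$. Then
\[
 \beta_t(k)\le\gamma^k(1-2\sigma)^{-k}I_t^\pi\le\tfrac43\gamma^kI_t^\pi .
\]

Let $\P_\pi$ be the law of the history in $M_\pi$, and let $\P_0$ be its law when all rewards are fair coins. For a uniformly random $\pi$, the mean of $I_t^\pi$ given the history is at most $2^{-D}$. Here $D$ is the number of distinct values of $x$ in the previous $k$ steps. Each of the first $\lceil k/2\rceil$ of these values is new with conditional probability at least $1/2$, so $\E_02^{-D}\le\eta$. The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+v)\le4v^2$ for $0\le v\le1/4$. By the chain rule, the average of $\mathrm{KL}(\P_0\|\P_\pi)$ over $\pi$ is therefore at most $8T\sigma^2\gamma^{2k}\eta=1/32$.

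By Pinsker's inequality, the average over $\pi$ of $\frac1T\E_\pi\sum_tI_t^\pi$ is at most $\eta+1/8\le1/4$. On average the learner thus earns at most $1/2+\sigma\gamma^k/3$ per step. Its average regret is at least $\sigma\gamma^kT/6=\sqrt{T/\eta}/96$, which proves the claim.
\end{proof}

\begin{remark}[\textbf{role of the density bound}]
The same proof works with $\gamma=1/2$ and any sufficiently large $k\le\frac14\log_2T$. The density bound is then $C=k$, and the regret is $\Omega\big((4/3)^{C/4}\sqrt T\big)$. So a factor exponential in $C$ is unavoidable, and mixing alone does not give the exponent $1/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

We first derive the theorem from Proposition~\ref{prop:test}. The proposition is proved in Sections~\ref{sec:det}--\ref{sec:sum}. Small values of $T$ are covered by increasing $c$.

\subsection{Splitting into Calls}

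Consider a call $\Sort(G,\rho,\eps)$. It takes at least $\eps^{-2}$ steps. Hence completed calls have $\eps\ge T^{-1/2}$, all calls have $\eps\ge T^{-1/2}/2$, and a round contains at most $\ell$ calls.

A policy of $G$ outside $G^-\cup G^+$ has received at least $J/2$ abstentions. By (i) there are at most $|G|/(4\ell)$ such policies. An unsuccessful round therefore ends with $|\Pi'|<S/4+\ell\cdot S/(4\ell)=S/2$. So a phase has at most $\log_2(2|\Pi|)$ rounds.

Say that $f$ is \emph{misplaced} if $f\in G^-$ and $\rho_f\ge\rho+\eps$, or if $f\in G^+$ and $\rho_f\le\rho-\eps$. For ideal data, (ii) and Hoeffding's inequality bound the probability of this by $e^{-J/32}\le T^{-4}$. For the actual data of a completed call the bound is $2T^{-4}$, conditionally on the past. A call \emph{fails} if it misplaces $\pi^*$ or more than $|G|/T$ policies. By Markov's inequality and a union bound, some call fails with probability at most $4T^{-2}$. The steps after the first failure thus add at most $4/T$ to the regret.

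Until a call fails, the algorithm maintains $\rho^*\in[u,u+W]$. Indeed, a phase can end in two ways.
\begin{itemize}
\item A round succeeds. Its last call has $\eps\le W/12$, and $G^+$ contains a policy that is not misplaced. Hence $\rho^*>u+W/2-3\eps\ge u+W/4$.
\item The set $\Pi'$ becomes empty. Then some call has put $\pi^*$ into $G^-$. For that call, $u\le\rho^*<u+W/2-\eps$.
\end{itemize}
In both cases the new interval contains $\rho^*$, and the phase includes a completed call with $\eps\le W/2$. So completed phases have $W\ge T^{-1/2}$, and only $O(\ell)$ phases begin before a failure.

Now consider a call that begins before a failure. Let $\Delta$ be the average of $\rho^*-\rho_f$ over its set $G$. If it is the first call of a round, then $\Delta\le1=2\eps$. Otherwise $G$ was returned by a call with accuracy $2\eps$, and $|G|\ge S/4$. All but a fraction $4/T$ of its members therefore satisfy $\rho_f>u+W/2-6\eps$. Since $\eps>W/24$, we get $\Delta\le18\eps+4/T=O(\eps)$.

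Each pool member is uniform on $G$ and is followed in one run. Given the past, the expected regret of the call is thus at most
\[
 J\Big(N(b+2n)\Delta+2\tau m+\frac{N(b+2n)}{m+1}\Big)\le\frac K\eps .
\]
The three terms account for the gaps of the pool members, the starts of their runs, and the random windows. All gaps are nonnegative, so the bound also holds if the call is cut off at step $T$.

The number of such calls with a given accuracy $\eps$ is $O(\ell\log(2|\Pi|))$. It is also at most $1+T\eps^2\le5T\eps^2$. The geometric mean of these two bounds is at most $K\eps\sqrt{T\log(2|\Pi|)}$. Multiplying by $K/\eps$ and summing over the at most $\ell$ accuracies gives Theorem~\ref{thm}.

\subsection{Determinant Identities}\label{sec:det}

We write $X\approx Y$ if $|X-Y|\le KT^{-2}$, uniformly in all arguments and all admissible MDPs.

For $z=(r,s,a)$ and $z'=(r',s',a')$, let $P(z,z')\in[0,C]$ be a jointly measurable density of $(r',s')$ given $(s,a)$. For a policy $f$ put $f(z)=f(a|s)$. For a tuple $B=(z_1,\dots,z_j)$ put $f(B)=\prod_if(z_i)$, so that $\int f(B)\,dB=2^j$. Given $v:\sZ\to[0,C]$, define a function on tuples by
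\[
 y^v(\emptyset)=1,\qquad y^v(z_1,\dots,z_j)=v(z_1)P(z_1,z_2)\cdots P(z_{j-1},z_j).
\]
Let $v_f(z')$ be the mean of $P(z,z')$ when $z$ is a stationary triple of $f$. Write $y_f=y^{v_f}$ and $y_0=y_{\pi_0}$. Then $f(\omega)y_f(\omega)$ is the density of a stationary stretch $\omega$ of the trajectory of $f$. A random window has density $A^{-2n}y_0(\omega)$.

For $B\in\sZ^j$, let $P_B$ be the $j\times j$ matrix with entries $P(z_i,z_{i'})$ for $i\ne i'$ and zeros on the diagonal. Define
\[
 w(\emptyset)=1,\qquad w(B)=\frac{(-1)^j}{j!}\det P_B,\qquad w_j(f)=\int_{\sZ^j}w(B)f(B)\,dB .
\]

For $B\in\sZ^n$ and $I\subseteq\{1,\dots,n\}$, let $B_I$ be the subtuple indexed by $I$. For arbitrary functions $y$ and $w'$ on tuples, define
\begin{equation}\label{eq:pair}
 \langle y,w'\rangle_B=\sum_{I\subseteq\{1,\dots,n\}}\bigg(\frac{(n-|I|)!}{n!}\sum_{\omega}y(\omega)\bigg)\,w'(B_{I^c}),
\end{equation}
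where $\omega$ runs over the $|I|!$ orderings of $B_I$. The bracket is an average of values of $y$, divided by $\binom n{|I|}$. For fixed $B$, expression \eqref{eq:pair} is an inner product in $\mathbb R^{2^n}$ between a vector determined by $y$ and a vector determined by $w'$.

Let $\mathcal U$ be the set of pairs $(U,V)$ of possibly empty tuples of total length at most $n$. It carries the product measure for each pair of lengths. Writing $V\omega$ for concatenation, put
\begin{equation}\label{eq:lin}
 \tilde y_f(\omega)=\int_{\mathcal U}f(U)f(V)\,w(U)\,y_0(V\omega)\,d(U,V).
\end{equation}
Finally, let $R(B)\le n$ be the sum of the rewards in $B\in\sZ^n$.

\begin{lemma}\label{lem:det}
Let $M$ and $M'$ be admissible, let primes mark the quantities of $M'$, and let $f\in\Pi$. All tuples below have length at most $n$, and $B\in\sZ^n$.
\begin{enumerate}
\item[(a)] We have $|w|\le K$, $\ \langle y_f,w\rangle_B\approx0$, and $\langle y_0(V\,\cdot\,),w\rangle_B\approx0$ for every $V$.
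\item[(b)] There is a number $D_f\in[e^{1-2AC\tau},e^{1+2AC\tau}]$ with $\tilde y_f(\omega)\approx D_f\,y_f(\omega)$ for every $\omega$.
\item[(c)] $\displaystyle\int_{\sZ^n}R(B)f(B)\,\langle\tilde y'_f,w\rangle_B\,dB\;\approx\;D_fD'_f\,(\rho'_f-\rho_f)$.
\end{enumerate}
\end{lemma}

Part (a) is a linear constraint that all our data obey, whichever policy produced them. Part (b) makes the stationary law of a policy linear in the features $f(U)f(V)$, up to a scalar. Part (c) says that if two MDPs give $f$ different average rewards, then one of them violates the constraint of the other.

\begin{proof}
Let $B\in\sZ^j$. Let $v=(v(z_1),\dots,v(z_j))$ be a row, $q$ a column and $q_0$ a number, all with entries in $[0,C]$. Grouping permutations by the cycle through the corner gives
\begin{equation}\label{eq:border}
 \det\begin{pmatrix}q_0&v\\ q&P_B\end{pmatrix}
 =q_0\det P_B+\sum_{l=1}^j(-1)^l\!\!\sum_{i_1,\dots,i_l\text{ distinct}}\!\!y^v(z_{i_1},\dots,z_{i_l})\,q_{i_l}\det P_{B_{\{i_1,\dots,i_l\}^c}} .
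\end{equation}
By Hadamard's inequality, the left side has modulus at most $j!\,\zeta_j$, where $\zeta_j=(C\sqrt{j+1})^{j+1}/j!$. Likewise $|w(B)|\le\zeta_j$ and $|w_j(f)|\le2^j\zeta_j$. For $j\ge1$ we have $\zeta_j\le c_1^{\,j}j^{-j/2}$, with $c_1$ depending only on $C$. By the choice of $n$,
\begin{equation}\label{eq:tail}
 \sum_{j\ge n}j\,2^j\zeta_j\approx0 .
\end{equation}

(a) Take $j=n$, and set $q_0$ and all entries of $q$ to $1$. After multiplication by $(-1)^n/n!$, the right side of \eqref{eq:border} is $\langle y^v,w\rangle_B$. So $\langle y^v,w\rangle_B\approx0$ for every $v$. This covers $y_f$ and the empty prefix. If $V$ ends in $z$, then $y_0(V\,\cdot\,)=y_0(V)\,y^{P(z,\cdot)}$ and $y_0(V)\le C^n$, which covers the other prefixes.

(b) Consider the operator on $L^2(\sZ)$ with kernel $P(z,z')f(z')$. It is the transition operator of the chain of triples under $f$. Its squared Hilbert--Schmidt norm is at most $2AC$. Its eigenvalues, counted with algebraic multiplicity, therefore satisfy $\sum|\lambda|^2\le2AC$. The operator maps $L^2$ boundedly into $L^\infty$. By \eqref{eq:mix}, its powers thus converge in norm to a projection of rank one, at rate $2^{-t/\tau}$. Hence $1$ is a simple eigenvalue, and all others satisfy $|\lambda|\le2^{-1/\tau}\le1-1/(2\tau)$.

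We use the Hilbert--Carleman formula for the regularized determinant of a Hilbert--Schmidt kernel \cite[Chapter~9]{simon}. For our kernel it states that
\[
 \sum_{j\ge0}w_j(f)\,x^j=\prod_\lambda(1-x\lambda)e^{x\lambda}\qquad\text{for all }x\in\mathbb C .
\]
Taking the value and the derivative at $x=1$ gives $\sum_jw_j(f)=0$ and
\[
 D_f:=-\sum_jj\,w_j(f)=e\prod_{\lambda\ne1}(1-\lambda)e^\lambda .
\]
Nonreal eigenvalues come in conjugate pairs, so $D_f>0$. For $\lambda\ne1$ we have $|\log(1-\lambda)+\lambda|\le\tau|\lambda|^2$, which gives the stated bounds on $D_f$. Put $E_i=\sum_{j\le i}w_j(f)=-\sum_{j>i}w_j(f)$. Then $\sum_iE_i$ converges absolutely, and by \eqref{eq:tail},
\begin{equation}\label{eq:E}
 \sum_{i\ge0}E_i=D_f,\qquad\sum_{i\ge n}|E_i|\approx0 .
\end{equation}

Fix $z\in\sZ$ and let $\chi_l=\int_{\sZ^l}f(V)\,y_0(Vz)\,dV\in[0,C]$. By \eqref{eq:mix}, $\chi_l\to v_f(z)$. Apply \eqref{eq:border} with $v=v_{\pi_0}$, $q_0=v(z)$ and $q_i=P(z_i,z)$. Multiply by $(-1)^jf(B)/j!$ and integrate over $B$. This yields
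\[
 \Big|\sum_{i+l=j}w_i(f)\chi_l\Big|\le2^j\zeta_j .
\]
The sum over $j\le j'$ of the expressions inside the modulus is $\sum_{i\le j'}E_i\chi_{j'-i}$. By dominated convergence it tends to $D_fv_f(z)$ as $j'\to\infty$. For $j'=n$ it equals $\tilde y_f(z)$. So \eqref{eq:tail} gives $\tilde y_f(z)\approx D_fv_f(z)$. Multiplying by the remaining factors $P$ proves the claim for nonempty $\omega$. For the empty tuple, \eqref{eq:E} gives
\begin{equation}\label{eq:empty}
 \tilde y_f(\emptyset)=\sum_{i+l\le n}w_i(f)=\sum_{i\le n}E_i\approx D_f .
\end{equation}

(c) First consider the integral with $y_f'$ in place of $\tilde y_f'$. On $\sZ^l$ the function $fy'_f$ is a probability density under which the rewards sum to $l\rho'_f$ in expectation. Splitting $R(B)$ between $B_I$ and $B_{I^c}$ in \eqref{eq:pair}, we obtain
\[
 \int R(B)f(B)\langle y'_f,w\rangle_B\,dB=\rho'_f\sum_{l=0}^nl\,w_{n-l}(f)+X ,
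\]
where $X$ does not depend on $M'$. The sum equals $\sum_{i<n}E_i\approx D_f$. For $M'=M$ the left side is $\approx0$ by (a), so $X\approx-D_f\rho_f$. Applying (b) to $M'$ completes the proof.
\end{proof}

\subsection{The Pool}

For $B\in\sZ^n$ and $g\in G$, define $\phi_{g,B}\in L^2(\mathcal U)$ by $\phi_{g,B}(U,V)=g(B)g(U)g(V)$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\mathcal U)$. The next lemma says that the pool represents all of $G$, up to an error of order $1/m$. The random windows, which have frequency about $1/m$, will pay for this error.

\begin{lemma}\label{lem:pool}
Fix $B$. With probability at least $1-T^{-4}$ over the pool, all $h\in L^2(\mathcal U)$ satisfy
\begin{equation}\label{eq:pool}
 \frac1{|G|}\sum_{g\in G}(\phi_{g,B},h)^2\le\frac2m\sum_{i=1}^m(\phi_{g_i,B},h)^2+\frac Km\|h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use the following inequality \cite[Lemma~1]{oliveira}. Let $X_1,\dots,X_m$ be i.i.d.\ vectors in a finite-dimensional space, with $\|X_1\|^2\le\beta$ and $\|\E X_1X_1^\top\|\le1$. Then
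\[
 \P\Big(\Big\|\frac1m\sum_iX_iX_i^\top-\E X_1X_1^\top\Big\|\ge t\Big)\le(2m)^2\exp\Big(-\frac{mt^2}{16\beta+8\beta t}\Big).
\]

We may work in the span of the vectors $\phi_{g,B}$. Their squared norms are at most the total mass $\Phi\le K$ of $\mathcal U$. Let $\Sigma$ and $\hat\Sigma$ be their second moment operators over $G$ and over the pool. Put $\lambda=80\,\Phi\log(4m^2T^4)/m$ and $X_i=(\Sigma+\lambda)^{-1/2}\phi_{g_i,B}$. Apply the inequality with $\beta=\Phi/\lambda$ and $t=1/2$. With probability at least $1-T^{-4}$ we get $\Sigma-\hat\Sigma\preceq(\Sigma+\lambda)/2$, that is, $\Sigma\preceq2\hat\Sigma+\lambda$.
\end{proof}

Let $\mathcal B$ be the set of those $B$ for which \eqref{eq:pool} fails for some $h$. It depends only on the pool, and its measure satisfies $\E|\mathcal B|\le KT^{-4}$.

\subsection{A Bayesian Voting Rule}

The ideal data of all admissible MDPs have densities with respect to one finite measure, and there are finitely many possible vote vectors. The randomized rules that satisfy (i) therefore form a convex set that is weak-$*$ compact in $L^\infty$. Each error probability in (ii) is affine and continuous on this set. By compactness, it suffices to satisfy (ii) for any finite set of pairs $(M,f)$. By the minimax theorem~\cite{sion}, it then suffices to prove the following claim.

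\begin{quote}
Let $(M,F)$, with $F\in G$, be drawn from a finitely supported prior, independently of the pool. Then there is a rule satisfying (i) for which the probability that $|\rho_F-\rho|\ge\eps$ and the vote on $F$ is wrong is at most $1/8$.
\end{quote}

Here a vote on $f$ is \emph{wrong} if it is ``high'' while $\rho_f<\rho$, or ``low'' while $\rho_f\ge\rho$. The size $N$ that we choose below will not depend on the prior.

Write $\P_k$ and $\E_k$ for probability and expectation given the pool and the first $k$ pairs $(i_j,\omega_j)$. Put $\kappa=8\ell/|G|$. The rule draws $k$ uniformly from $\{0,\dots,N-1\}$. It abstains on $f$ if $\P_k(F=f)>\kappa$, which ensures (i). Otherwise it computes
\[
 \hat\rho_f=\E_k[D_f\rho_f]\,/\,\E_k[D_f],
\]
and votes ``high'' if $\hat\rho_f\ge\rho$ and ``low'' if not.

Let $\theta=(F,\one\{\rho_F\ge\rho\})$. This variable takes at most $2|G|$ values. Fix $k$ and the data. If the rule does not abstain on $f$, then exactly one value $\theta_f$ of $\theta$ means that $F=f$ and the vote on $f$ is wrong. Put $p_f=\P_k(\theta=\theta_f)\le\kappa$. Sums over $f$ will range over the non-abstaining $f$ with $p_f>0$. Define
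\[
 \E_k^f=\E_k[\,\cdot\mid\theta=\theta_f],\qquad\bar w_f=\E_k^fw,\qquad
 \Lambda_k=\sum_fp_f\,\E_k^f|\rho_f-\rho| .
\]
The error probability in the claim is at most $\frac1{N\eps}\sum_{k<N}\E\Lambda_k$.

On the event $\theta=\theta_f$, the difference $\hat\rho_f-\rho_f$ has a fixed sign, and its modulus is at least $|\rho_f-\rho|$. Apply Lemma~\ref{lem:det}(c) with $M'$ drawn from $\P_k$ and $M$ drawn independently from $\P_k(\,\cdot\mid\theta=\theta_f)$. The mean of its right side is $\E_k[D_f]\;\E_k^f[D_f(\hat\rho_f-\rho_f)]$. Since $D_f$ is bounded below,
\begin{equation}\label{eq:loss}
 \Lambda_k\le K\int\sum_fp_f\,\big|f(B)\langle\E_k\tilde y_f,\bar w_f\rangle_B\big|\,dB+KT^{-2}.
\end{equation}

We next decouple the two roles of $f$, as in the linear bandit analysis of~\cite{rvr}. Fix $B$. By \eqref{eq:pair} there are vectors $a_g,b_f\in\mathbb R^{2^n}$ with
\[
 g(B)\langle\E_k\tilde y_g,\bar w_f\rangle_B=a_g^\top b_f\qquad\text{for all $g\in G$ and all $f$.}
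\]
Let $\Sigma=\frac1{|G|}\sum_{g\in G}a_ga_g^\top$, with pseudo-inverse $\Sigma^+$. Each $a_f$ lies in the range of $\Sigma$. Since $p_f\le\kappa$, we have $\sum_fp_f\,a_f^\top\Sigma^+a_f\le8\ell\,2^n$. By the Cauchy--Schwarz inequality,
\[
 \Big(\sum_fp_f|a_f^\top b_f|\Big)^2\le8\ell\,2^n\sum_fp_f\,\frac1{|G|}\sum_{g\in G}(a_g^\top b_f)^2 .
\]
By \eqref{eq:lin} we have $a_g^\top b_f=(\phi_{g,B},h_{f,B})$, where
\[
 h_{f,B}(U,V)=\big\langle\,\E_k[w(U)\,y_0(V\,\cdot\,)],\;\bar w_f\big\rangle_B .
\]
The function $h_{f,B}$ depends on the data. This does no harm, because \eqref{eq:pool} holds for all $h$ at once. For $B\in\mathcal B$ we use $|a_g^\top b_f|\le K$ instead. Squaring \eqref{eq:loss} and applying the Cauchy--Schwarz inequality in $B$, we obtain
\begin{equation}\label{eq:dec}
 \Lambda_k^2\le K\sum_fp_f\,\frac1{m+1}\int\Big(\sum_{i=1}^m(\phi_{g_i,B},h_{f,B})^2+\|h_{f,B}\|^2\Big)dB+K|\mathcal B|+KT^{-4}.
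\end{equation}

\subsection{Summing over the Observations}\label{sec:sum}

It remains to show that the right side of \eqref{eq:dec} can be large only when the next window is informative.

Let $\nu$ be the product of the uniform distribution on $\{0,\dots,m\}$ and the measure $d\omega$ on $\sZ^{2n}$. Given $M$ and the pool, the pairs $(i_k,\omega_k)$ are i.i.d. Their density $Q\le C^{2n}$ with respect to $\nu$ is
\[
 Q(0,\omega)=A^{-2n}y_0(\omega),\qquad Q(i,\omega)=g_i(\omega)\,y_{g_i}(\omega)\quad(i\ge1).
\]
We regard $w$ as an element of the $L^2$ space of tuples of length at most $n$, so that $\|w\|\le K$. Put
\[
 \xi=Q-\E_kQ,\qquad\Gamma_k=\E_k[\xi\otimes w],\qquad\Gamma_k^\theta=\E_k[\xi\otimes w\mid\theta].
\]
Here $\xi\otimes w$ is the function $(i,\omega,U)\mapsto\xi(i,\omega)w(U)$, and all norms are $L^2$ norms. We write $\Gamma_k(i)$ for the section at index $i$. Thus $\|\Gamma_k\|^2=\frac1{m+1}\sum_i\|\Gamma_k(i)\|^2$, and likewise for $\Gamma_k^\theta$.

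Let $X$ be a number and $y$ a function on tuples, both depending on $M$, with $|X|\le K$ and $\langle y,w\rangle_B\approx0$. Put $y^\circ=y-\E_ky$. We have $\E_k[Xy]=\E_k[Xy^\circ]+\E_k[X]\,\E_ky$ and $\langle\E_ky,\bar w_f\rangle_B=\E_k^f\langle y-y^\circ,w\rangle_B$. Hence
\begin{equation}\label{eq:center}
 \langle\E_k[Xy],\bar w_f\rangle_B\;\approx\;\langle\E_k[Xy^\circ],\bar w_f\rangle_B-\E_k[X]\;\E_k^f\langle y^\circ,w\rangle_B .
\end{equation}

We apply \eqref{eq:center} to the two kinds of terms in \eqref{eq:dec}. Its hypothesis holds in both cases by Lemma~\ref{lem:det}(a). We use the fact that each of the following operations has norm at most $K$ on $L^2$:
\begin{itemize}
\item integrating out $O(n)$ triples, or adding $O(n)$ triples as dummy variables;
\item averaging over orderings of the triples;
\item multiplying by a function bounded by $K$;
\item summing at most $K$ terms.
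\end{itemize}

\emph{Pool members.} Let $g=g_i$ with $i\ge1$. Take $y=y_g$ and $X=\tilde y_g(\emptyset)$. By \eqref{eq:empty}, $X$ is a linear functional of $w$ of norm at most $K$. By Lemma~\ref{lem:det}(b),
\[
 (\phi_{g,B},h_{f,B})\approx g(B)\langle\E_k[Xy],\bar w_f\rangle_B .
\]
The function $g(\omega)y^\circ(\omega)$ arises from $\xi(i,\cdot)$ by integrating out the last $2n-|\omega|$ triples. Multiply \eqref{eq:center} by $g(B)$, and write $g(B)=g(B_I)g(B_{I^c})$ in each term of \eqref{eq:pair}. The two terms on the right then arise from $\Gamma_k(i)$ and $\Gamma_k^{\theta_f}(i)$, respectively, by the listed operations. Therefore
\[
 \int(\phi_{g_i,B},h_{f,B})^2\,dB\le K\big(\|\Gamma_k(i)\|^2+\|\Gamma_k^{\theta_f}(i)\|^2+T^{-4}\big).
\]

\emph{Random windows.} Take $y=y_0(V\,\cdot\,)$ and $X=w(U)$. Then the left side of \eqref{eq:center} is $h_{f,B}(U,V)$. Since $|V|+|\omega|\le2n$, the function $(V,\omega)\mapsto y^\circ(\omega)$ arises from $\xi(0,\cdot)$ by integrating out the last triples and multiplying by $A^{|V|+|\omega|}$. In the same way as before,
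\[
 \int\|h_{f,B}\|^2\,dB\le K\big(\|\Gamma_k(0)\|^2+\|\Gamma_k^{\theta_f}(0)\|^2+T^{-4}\big).
\]

Let $\varpi_k$ be the probability that $\P_k$ assigns to the true value of $\theta$. Insert the last two bounds into \eqref{eq:dec}. Since $p_f\le\kappa$ and $\sum_fp_f\le1$, we get
\begin{equation}\label{eq:info}
 \E\Lambda_k^2\le K\,\E\|\Gamma_k\|^2+K\,\E\big[\one\{\varpi_k\le\kappa\}\,\|\Gamma_k^\theta\|^2\big]+KT^{-4}.
\end{equation}
We show that each expectation on the right sums over $k$ to at most $K$. Write $\bar Q=\E_kQ$ and $Q^\theta=\E_k[Q\mid\theta]$.

If the next observation is $x=(i,\omega)$, Bayes' rule gives $\E_{k+1}w-\E_kw=\Gamma_k(x,\cdot)/\bar Q(x)$. Hence
\[
 \E_k\|\E_{k+1}w-\E_kw\|^2=\int\frac{\|\Gamma_k(x,\cdot)\|^2}{\bar Q(x)}\,\nu(dx)\ge C^{-2n}\|\Gamma_k\|^2 .
\]
The increments of the martingale $\E_kw$ are orthogonal, and $\|w\|\le K$. So $\sum_k\E\|\Gamma_k\|^2\le K$.

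For the second expectation, write
\[
 \Gamma_k^\theta=\E_k[(Q-Q^\theta)\otimes w\mid\theta]+(Q^\theta-\bar Q)\otimes\E_k[w\mid\theta].
\]
The argument just given, applied conditionally on $\theta$, shows that the expected squared norms of the first summand add up to at most $K$. The second summand has norm at most $K\|Q^\theta-\bar Q\|$. To bound it, consider the potential $\Psi_k=\log(1+\kappa/\varpi_k)\ge0$. Since $\theta$ takes at most $2|G|$ values,
\[
 \E\Psi_0\le\kappa\,\E[1/\varpi_0]\le16\ell .
\]
Bayes' rule gives $\varpi_{k+1}=\varpi_kQ^\theta(x)/\bar Q(x)$. Therefore
\[
 \Psi_k-\Psi_{k+1}=\log\frac{Q^\theta(x)}{Q^{\rm mix}(x)},\qquad\text{where}\quad Q^{\rm mix}=\frac{\varpi_kQ^\theta+\kappa\bar Q}{\varpi_k+\kappa}.
\]
Given $\theta$ and the first $k$ observations, the mean of this decrement is
\[
 \mathrm{KL}(Q^\theta\|Q^{\rm mix})\ge\int\big(\sqrt{Q^\theta}-\sqrt{Q^{\rm mix}}\big)^2d\nu
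 \ge\frac{\|Q^\theta-Q^{\rm mix}\|^2}{4C^{2n}}
 \ge\one\{\varpi_k\le\kappa\}\,\frac{\|Q^\theta-\bar Q\|^2}{16\,C^{2n}} .
\]
Summing over $k$ gives $\sum_k\E[\one\{\varpi_k\le\kappa\}\|Q^\theta-\bar Q\|^2]\le K$, as required.

By \eqref{eq:info} and Jensen's inequality,
\[
 \frac1N\sum_{k<N}\E\Lambda_k\le K_0\big(N^{-1/2}+T^{-2}\big),
\]
where $1\le K_0\le K$ and $K_0$ depends neither on $N$ nor on the prior. Choose $N=\lceil(16K_0/\eps)^2\rceil$. Since $\eps\ge1/T$ and $K_0=T^{o(1)}$, the right side is at most $\eps/8$ for large $T$. This proves the claim, and with it Proposition~\ref{prop:test} and Theorem~\ref{thm}. \qed

\section{Outlook}

The voting rule comes from the minimax theorem. It would be useful to have an explicit rule, and to know whether it can be implemented with an optimization oracle for $\Pi$.

Two assumptions may admit weakening. We need all policies in $\Pi$ to mix, whereas \cite{or} constrains only the optimal one. We also need bounded densities. A natural common generalization of this condition and of H\"older continuity on a compact space is uniform integrability of the family of next-state distributions. We do not know whether it suffices for regret $T^{1/2+o(1)}$.

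\end{document}
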